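\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\title{Log-linear Model for Multiple System Estimation and the Cost of Many Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When several lists of one population are linked, a loglinear model gives an estimate of the number of people missed by all of them. In official statistics each list often brings its own categorical variable, which is unknown for people outside that list and sometimes also for people on it. The maximal loglinear model of \cite{vdh2018,vdh2022} was designed for such data. For two lists, Lu \cite{lu} showed that a fixed point of its EM algorithm can be assembled from three much simpler fixed point problems, so that large tables become cheap to fit. That result needs positive fixed points, and \cite{lu} leaves open what should be done when fine categories produce counts of zero.

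Once computing time is no longer the obstacle, the question is how many categories a population of a given size can support, by any method. This document answers it, up to constant factors, for any fixed number $K\geq 2$ of data sources. The conditions are that:
\begin{itemize}
\item the maximal model holds, and its odds and odds ratios of being missed are bounded away from $0$ and $\infty$;
\item categories left blank within a source are missing at random, and every listed person is fully classified by the sources listing them with probability at least a constant greater than $1/2$.
\end{itemize}
No count or expected count has to be positive. Let source $j$ have $n_j\geq2$ categories, and put $D=\prod_j n_j/\min_j n_j$. Over populations of expected size at least $n$, the best possible worst-case relative error for the population size is of order
\[
\min\left\{1,\ \frac{1}{\sqrt n}+\frac{D}{n\log n}\right\},
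\]
and it is attained in time nearly linear in the number of records. For two sources with $d$ categories each, the size can therefore be estimated consistently exactly when $n$ grows faster than $d/\log d$. In comparison, filling every cell of the matched table takes at least $d^2$ people, and replacing zeros by a vanishingly small number can already be inconsistent when $n$ is of order $d$.

The closest earlier results concern the average treatment effect with a single discrete confounder having $d$ levels. Zeng, Balakrishnan, Han and Kennedy \cite{zeng} proved the lower bound $1/n+d^2/(n\log n)^2$ for its mean squared error, and a matching estimator is reported by Tan and Syrgkanis \cite{tan}. Logarithmic gains of this kind go back to the estimation of entropy and support size \cite{vv,jiao,wy16,wy19}. All of these targets are sums of separate terms, one per category, and each term can be approximated by a polynomial. The population size is not such a sum. It multiplies ratios taken along overlapping margins, these ratios are nested when $K\geq3$, and with blank categories it depends on the solution of a nonlinear system that couples the whole table. The main work here is to obtain the logarithmic gain for such a target. Within capture-recapture, \cite{das} and \cite{dulce} give efficiency bounds and doubly robust estimators, for covariates that are fully observed and missing at random respectively. Their guarantees rely on accurate estimates of nuisance functions, which are unavailable when most categories are empty.

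The model is described first, followed by an example of what goes wrong with empty categories and by the new estimator. The assumptions and the main result come next. The proof and its supporting results are at the end.

\section{Loglinear Model of Contingency Table for Several Data Sources}

Write $[K]=\{1,\dots,K\}$. Each person has a vector of categories $\bk=(k_1,\dots,k_K)$, with $1\leq k_j\leq n_j$, and a set $M\subseteq[K]$ of sources that miss them. For $S\subseteq [K]$, let $\bk_S$ be the corresponding subvector and $S^c=[K]\setminus S$. The true counts $y_{M,\bk}$ are independent Poisson variables with means
\begin{equation}\label{eq:model}
\mu_M(\bk)=m(\bk)\prod_{\substack{T\subseteq M\\ T\neq\emptyset,[K]}}\theta_T(\bk_{T^c}),\qquad m(\bk)\geq0,\quad \theta_T>0 .
\end{equation}
This is the maximal model. It omits only the terms that contain both a source and its own variable, and the interaction of all $K$ sources. For $K=2$ it is the model $[Ab][Ba][ab]$ used in \cite{lu}, and for $K=3$ it is the model $[ABc][ACb][BCa][Abc][Bac][Cab][abc]$ of \cite{vdh2022}.

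People with $M=[K]$ are not seen. For every other person, independently, the categories in some set $S\subseteq M^c$ are recorded. Missingness at random means that each $S\subsetneq M^c$ has a probability $\pi_{M,S}(\bk_S)$ depending only on what is recorded. The probability of being fully classified is then
\begin{equation}\label{eq:rho}
\rho_M(\bk_{M^c})=1-\sum_{S\subsetneq M^c}\pi_{M,S}(\bk_S).
\end{equation}
The person's \textbf{record} is $z=(M,S,\bk_S)$, and its \textbf{type} is $(M,S)$. The data are the independent Poisson counts $x_z$ of the records. Let $Ind_{data}$ be the set of records with $\E x_z>0$, and put
\[
X=\sum_z x_z,\qquad \nu=\E X,\qquad Q(z)=\E x_z/\nu .
\]
All of $m$, $\theta$ and $\pi$ are unknown. The targets are
\[
N=\sum_{M,\bk}\mu_M(\bk),\qquad N_f=\sum_{M,\bk}f(\bk)\mu_M(\bk),
\]
where $f$ is a known function with $|f|\leq1$, such as the indicator of an ethnic group.

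\section{Fixed Point Method with Empty Categories}\label{sec:example}

Take $K=2$ and a table with no blank categories. Let $x_{kl}$ be the matched counts, $u_k$ the counts seen only in source 1, and $v_l$ those seen only in source 2. The construction of \cite{lu} estimates the number of people missed by both sources as
\begin{equation}\label{eq:plugin}
\sum_{k,l}x_{kl}\cdot\frac{u_k}{\sum_{l'}x_{kl'}}\cdot\frac{v_l}{\sum_{k'}x_{k'l}} .
\end{equation}
One remedy suggested there is to replace zero counts by a small $\delta>0$. Consider its limit as $\delta\to0$ in the following table, with $n_1=D\leq n$ and $n_2=2$. Rows $k<D$ have $m(k,1)=1$ and $m(k,2)=0$, the last row has $m(D,1)=m(D,2)=n$, and the odds are $\theta_{\{2\}}(k)=1$ and $\theta_{\{1\}}(l)=l$. Thus $N$ is of order $n$.

The last ratio in (\ref{eq:plugin}) equals $l+O_P(n^{-1/2})$. A row $k<D$ has no match with probability $e^{-1}$. Its $u_k$ people are then divided equally between the columns, and receive odds of about $3/2$ instead of $1$. The estimate therefore exceeds its target by $(D-1)/(2e)+O_P(\sqrt n)$. It loses the rate $n^{-1/2}$ when $D/\sqrt n\to\infty$, and it is inconsistent when $D$ is of order $n$.

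\section{Alternative Method Using Tree Series}\label{sec:method}

The method writes $N_f/\nu$ as a series of repeated averages over margins of the table. Each average is then replaced by a weighted sample average, in which margins with few records compensate for margins with none.

There are $\Delta=2^K-1$ sets $S\subsetneq[K]$, and each gives a partition of $Ind_{data}$. The records that contain $\bk_S$ are grouped by its value, and all other records form one more block. There are at most $D+1$ blocks. Let $[z]_S$ be the block of $z$, and let $E_Sv(z)$ be the $Q$-average of a function $v$ over $[z]_S$. In particular $E_\emptyset$ is the overall mean. A \textbf{step} from $z$ chooses a label $S$ uniformly and then draws a record from $[z]_S$:
\[
\Gamma(z;S,z')=\frac1\Delta\,\frac{Q(z')}{Q([z]_S)}\,\one\{z'\in[z]_S\}.
\]
Steps are reversible, since $Q(z)\Gamma(z;S,z')$ is symmetric in $z$ and $z'$.

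Let $t$ be a finite rooted ordered tree with $|t|$ edges. Number its vertices $0,\dots,|t|$ in depth-first order, and let edge $j$ join vertex $j$ to its parent $j^-$. A \textbf{kernel} on $t$ is a function of records $z_j$ placed at the vertices and labels $S_j$ placed on the edges. A \textbf{series} $W$ has one kernel $W_t$ for each tree. When the sum converges absolutely, its value is the function
\begin{equation}\label{eq:value}
\val(W)(z_0)=\sum_t\ \sum_{(S_j,z_j)_{j\geq1}}W_t\prod_{j=1}^{|t|}\Gamma(z_{j^-};S_j,z_j).
\end{equation}
A function of one record is a series supported on the one-vertex tree. There are three operations on series, each of which acts on values as its name suggests:
\begin{itemize}
\item The sum adds kernels tree by tree.
\item The product of two kernels identifies their roots, places the first tree before the second, and multiplies the kernels. It extends bilinearly to series.
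\item The operation $E_S$ attaches a new root above the old one, and multiplies the kernel by $\Delta$ times the indicator that the new edge has label $S$.
\end{itemize}
A \textbf{recursive definition} is a finite system of equations, built from these operations, which gives the terms with $r$ edges of the unknown series from their terms with fewer edges. A series is \textbf{finitely generated} if it is obtained from functions of the type by finitely many operations and recursive definitions. Its kernels depend only on types and labels, so they make sense for tables of every size.

Part 1 of the proof constructs a finitely generated series $V$ and a number $\eta\in(0,1]$, involving no unknown parameter, such that $W=E_\emptyset(fV)$ has the constant value $N_f/\nu$. For odd $L\geq1$ and integers $x\geq0$, define the weights
\begin{equation}\label{eq:weights}
g_L(x)=1-(-1)^x\frac{2\,x!}{(L+x+1)L^{x+1}}\binom{L+x+1}{2x+2}.
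\end{equation}
Put $B=\lceil\eta^{-2}\rceil$ and $w_j=1/(2j(j+1))$, so that $\sum_{j\geq1}w_j=1/2$. The estimator is computed as follows.
\begin{enumerate}
\item Independently send each observed person to a pilot sample with probability $1/2$, or to batch $(j,S,b)$ with probability $w_j/(\Delta B)$, where $j\geq1$, $S\subsetneq[K]$ and $1\leq b\leq B$.
\item With $X_0$ the size of the pilot sample, put $\gamma=\log(X_0+3)$ and $J=\lceil\gamma/\eta\rceil$. Let $L_j$ be the least odd integer that is at least $w_j\gamma/40$.
\item Writing $X_{j,S,b}(\cdot)$ for the counts in a batch, and reading $0/0$ as $0$, put
\[
\hat\Gamma_j(z;S,z')=\frac{\one\{z'\in[z]_S\}}{\Delta B}\sum_{b=1}^B g_{L_j}\big(X_{j,S,b}([z]_S)\big)\,\frac{X_{j,S,b}(z')}{X_{j,S,b}([z]_S)} .
\]
\item Let $\hat\Psi$ be the sum (\ref{eq:value}) over trees with $|t|\leq J$, with $\hat\Gamma_j$ in place of $\Gamma$ on edge $j$. It does not depend on $z_0$.
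\item Clip $\hat\Psi$ to $[-C_*,C_*]$, where $C_*$ is the upper bound on $N/\nu$ given below. Multiply by $X$ to obtain $\hat N_f$.
\end{enumerate}

\section{Assumptions}

Fix $K\geq2$ and $0<\varepsilon\leq1/2$.
\begin{enumerate}[label=A\arabic*]
\item\label{a:model} The true counts follow (\ref{eq:model}), and categories are missing at random as in (\ref{eq:rho}).
\item\label{a:odds} Every $\theta_T$ takes values in $[\varepsilon,1/\varepsilon]$.
\item\label{a:response} Every $\rho_M$, for $M\neq[K]$, is at least $1/2+\varepsilon$.
\end{enumerate}
Assumption \ref{a:odds} keeps the probability of every pattern of listing away from zero. It implies $\nu\leq N\leq C_*\nu$ with $C_*=2^K\varepsilon^{-2^K}$. Assumption \ref{a:response} concerns only blank entries within a source, and not the coverage of the sources. In the New Zealand table of \cite{vdh2022,lu}, all fitted values of $\rho_M$ exceed $0.94$.

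Nothing is assumed about $m$. The categories can be very unbalanced, and the variables of different sources can be arbitrarily dependent. For example, $K=2$ with $m$ supported on the diagonal is post-stratified dual system estimation.

\begin{theorem}\label{thm:main}
Fix $K\geq2$ and $0<\varepsilon\leq1/2$. There are constants $c,C>0$, depending only on $K$ and $\varepsilon$, for which the following holds for all $n_1,\dots,n_K\geq2$ and $n\geq3$. Let $\mathcal M_n$ be the set of models with these numbers of categories that satisfy \ref{a:model}--\ref{a:response} and have $N\geq n$. Put
\[
D=\frac{n_1\cdots n_K}{\min_j n_j},\qquad \mathcal R(n,D)=\min\left\{1,\ \frac1n+\frac{D^2}{(n\log n)^2}\right\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every $f$ with $|f|\leq1$, the estimator of Section \ref{sec:method}, which uses $K$ and $\varepsilon$ but not $n$, satisfies
\[
\sup_{\mathcal M_n}\E\left(\frac{\hat N_f-N_f}{N}\right)^2\leq C\,\mathcal R(n,D).
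\]
\item It can be computed from the list of $X$ records in at most $C(X+1)\log^3(X+3)$ arithmetic operations, comparisons and random draws.
\item Every estimator $\tilde N$ satisfies
\[
\sup_{\mathcal M_n}\E\left(\frac{\tilde N-N}{N}\right)^2\geq c\,\mathcal R(n,D),
\]
even if no category is ever left blank within a source.
\end{enumerate}
\end{theorem}
\begin{proof}
This is given in Section \ref{sec:proof}.
\end{proof}

Under these assumptions, as $n\to\infty$, the population size can be estimated uniformly consistently if and only if $D=o(n\log n)$. The usual relative error $n^{-1/2}$ is attainable if and only if $D=O(\sqrt n\log n)$. Both ranges are larger by a factor of $\log n$ than those allowed by the example of Section \ref{sec:example}. Part (i) also holds for the realized total $\sum f(\bk)y_{M,\bk}$, whose variance is at most $N$.

The theorem is about orders of magnitude for fixed $K$ and $\varepsilon$. The constants produced by the proof are large, and no claim is made that this estimator improves on (\ref{eq:plugin}) at any particular population size. Nor is it claimed that the constant $1/2$ in \ref{a:response} is necessary.

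\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout, $c$ and $C$ denote positive constants depending only on $K$ and $\varepsilon$.

The proof uses a norm on series. Given a tree, choose a starting vertex $i$ and a set $P$ of other vertices, called \textbf{pinned}. Prescribe records in $Ind_{data}$ at $i$ and at the vertices of $P$. Fill in the tree by independent steps moving outward from $i$, except that a pinned vertex always receives its prescribed record. The edge leading to a pinned vertex still receives a uniform label. Write $\E_{i,P}$ for the resulting expectation. For $0<\eta\leq1$, a kernel $U$ and a series $W$, define
\begin{equation}\label{eq:norm}
a_\eta(U)=\sup\ \eta^{|P|}\,\E_{i,P}|U|,\qquad \|W\|_\eta=\sum_t e^{\eta|t|}a_\eta(W_t).
\end{equation}
The supremum is over $i$, $P$, the prescribed records, and all models of all table sizes satisfying \ref{a:model}--\ref{a:response}. Likewise $\sup|v|$ will denote a supremum over both records and models. The definition also applies to kernels that depend on the model. The norm does not increase when $\eta$ decreases, and $\sup|\val(W)|\leq\|W\|_\eta$.

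The \textbf{stationary tree} is obtained by drawing $z_0$ from $Q$ and taking steps along all edges. By reversibility every $z_i$ has law $Q$, and $\E_{i,\emptyset}$ is the conditional expectation given $z_i$. The freedom to start at any vertex will control the bias, and the pins will control the variance.

Call a function $v$ of the record and the model \textbf{expandable} if there is one finitely generated series, of finite norm for some $\eta$, whose value is $v$ in every model.

\begin{proof}
Part 1 constructs the series, Part 2 bounds the error, Part 3 counts operations, and Part 4 proves the lower bound.

\noindent\textbf{Part 1.} By Lemmas \ref{lem:norm} and \ref{lem:flat}, expandable functions are closed under sums, products, the operators $E_S$, and reciprocals of functions bounded below by a positive constant. If $I$ is the indicator of a type and $v\geq c$ only where $I=1$, then $I/v$ is understood as $I/(Iv+1-I)$. It is expandable when $v$ is.

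Let $I_{M,S}$ be the indicator of type $(M,S)$, and put $I_M=I_{M,M^c}$. For $S\subseteq M^c$ with $S\neq[K]$,
\begin{equation}\label{eq:overlap}
E_SI_M\geq c\qquad\text{wherever }I_M=1 .
\end{equation}
Indeed, by \ref{a:odds} and \ref{a:response}, the expected count of the block and the expected count of its records of type $(M,M^c)$ are both within constant factors of $\sum_{\bk_{S^c}}m(\bk)$.

Regard $\rho_M$ as a function on records of type $(M,M^c)$, extended by $1$ elsewhere. Lemma \ref{lem:response} shows that $I_M/\rho_M$ is expandable. Regard $f$ and the $\theta_T$ as functions on records of type $(\emptyset,[K])$, extended by $0$. Summing (\ref{eq:model}) for $M=T$ over $\bk_T$ gives, for $T\neq\emptyset,[K]$,
\begin{equation}\label{eq:theta}
\theta_T=I_\emptyset\,\frac{E_{T^c}(I_T/\rho_T)}{E_{T^c}\Big((I_\emptyset/\rho_\emptyset)\prod_{\emptyset\neq T'\subsetneq T}\theta_{T'}\Big)} .
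\end{equation}
Apart from the factors $\rho$, this is the identifying recursion of Sadinle and Reiter \cite{sr}. By (\ref{eq:overlap}) and \ref{a:odds}, the denominator is at least $c$ where $I_\emptyset=1$. Induction on $|T|$ shows that each $\theta_T$ is expandable, and hence so is
\[
v=\frac{I_\emptyset}{\rho_\emptyset}\sum_{M\subseteq[K]}\ \prod_{\substack{T\subseteq M\\T\neq\emptyset,[K]}}\theta_T .
\]
Fix a finitely generated series $V$ for $v$, and $\eta$ with $\|V\|_\eta<\infty$. Both depend only on $K$ and $\varepsilon$. The record $(\emptyset,[K],\bk)$ has probability $m(\bk)\rho_\emptyset(\bk)/\nu$. Therefore $W=E_\emptyset(fV)$ has the value $\Psi:=N_f/\nu$, and $\|W\|_\eta\leq C$.

\noindent\textbf{Part 2.} Let $\bar\Psi$ be the clipped version of $\hat\Psi$. Since $|\Psi|\leq C_*$ and $\hat N_f-N_f=(X-\nu)\bar\Psi+\nu(\bar\Psi-\Psi)$,
\begin{equation}\label{eq:reduce}
\E\left(\frac{\hat N_f-N_f}{N}\right)^2\leq\frac{2C_*^2}{\nu}+2\,\E(\bar\Psi-\Psi)^2 .
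\end{equation}
The right side is always at most $C$, and $\nu\geq n/C_*$. It is therefore enough to prove, for large $\nu$, that
\begin{equation}\label{eq:goal}
\E(\bar\Psi-\Psi)^2\leq C\left(\frac1\nu+\frac{D^2}{(\nu\log\nu)^2}\right).
\end{equation}

The event $\nu/4\leq X_0\leq\nu$ fails with probability at most $C/\nu$. Condition on a value of $X_0$ in this range. The other batches are independent of $X_0$, and $|\gamma-\log\nu|\leq C$. The trees with $|t|>J$ contribute at most $e^{-\eta J}\|W\|_\eta\leq C/\nu$ to $\Psi$. Apply Lemma \ref{lem:tree} to each remaining tree and add the root mean squared errors. Since $|t|^5e^{\eta|t|/2}\leq Ce^{\eta|t|}$, the sum is controlled by $\|W\|_\eta$, and
\[
\E\big[(\hat\Psi-\Psi)^2\mid X_0\big]\leq C\left[\frac{D^2}{(\nu\log\nu)^2}+\frac1\nu+\nu^{-3/4}\min\left\{1,\frac{D\log\nu}{\nu}\right\}\right].
\]
If $D\leq\nu^{2/3}$, the last term is at most $C/\nu$. Otherwise it is at most $\nu^{-3/4}\leq CD^2/(\nu\log\nu)^2$. This proves (\ref{eq:goal}) and (i).

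\noindent\textbf{Part 3.} Sort the records once for each $S$ to find their blocks. For each series $H$ used in generating $W$, and $0\leq i\leq j\leq J$, let $H^{i,j}(z)$ be the sum of its terms with $j-i$ edges, evaluated from the root $z$ with $\hat\Gamma_{i+1},\dots,\hat\Gamma_j$. Depth-first numbering gives
\[
(HH')^{i,j}=\sum_{p=i}^{j}H^{i,p}\,H'^{\,p,j},\qquad
(E_SH)^{i,j}(z)=\Delta\sum_{z'}\hat\Gamma_{i+1}(z;S,z')\,H^{i+1,j}(z')\quad(i<j),
\]
and $(E_SH)^{i,i}=0$. Only values at observed records are needed, and the second formula is evaluated once per block. Proceeding in increasing order of $j-i$ also resolves the recursive definitions. There are at most $C$ series and $O(J^2)$ pairs $(i,j)$, and each pair costs $O((X+1)J)$ operations. Finally $\hat\Psi=\sum_{j\leq J}W^{0,j}$ and $J\leq C\log(X+3)$. This proves (ii).

\noindent\textbf{Part 4.} All models in this part have $\rho_M=1$. Take one with $N=n$, and a second obtained by multiplying $m$ by $1+n^{-1/2}$. The Kullback--Leibler divergence between their data distributions is at most $1/2$, and their sizes differ by $\sqrt n$. The two-point bound gives a risk of at least $c/n$. This proves (iii) when $n$ is bounded or $D<\sqrt n$.

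Now let $n$ be large and $D\geq\sqrt n$. The argument is moment matching, with the change of measure of \cite{wy16} and a one-parameter family of the kind used in \cite{zeng}. Put
\[
L=\lceil3\log n\rceil,\qquad \Lambda=\frac{L}{2^{K+2}e^2},\qquad a=\frac{\Lambda}{32L^2+1},\qquad d=\min\{D-1,\lfloor n\log n\rfloor\},
\]
so that $a$ is of order $1/\log n$.

Suppose source $K$ has the fewest categories. Index $(k_1,\dots,k_{K-1})$ by rows $k=1,\dots,D$, and use only the columns $k_K=l\in\{1,2\}$. Set $\theta_{[K-1]}(l)=l$ and $m(D,1)=m(D,2)=n$. For $k\leq d$ and $\lambda_k\in[0,\Lambda]$, set
\[
m(k,1)=a,\qquad m(k,2)=\lambda_k,\qquad \theta_{\{K\}}(k)=\frac{\lambda_k+2a}{\lambda_k+a}\in[1,2].
\]
All other values of $m$ are $0$ and all other values of $\theta$ are $1$. These models belong to $\mathcal M_n$.

Reveal the row of every observed person, which can only help the estimator. For $K\notin M$, row $k\leq d$ gives two counts with means $a$ and $\lambda_k$, the second being doubled when $M=[K-1]$. For $K\in M\neq[K]$, it gives one count with mean $\lambda_k+2a$. The coefficients of $\lambda_k$ add up to $2^K$. All the data of the row can thus be generated from one Poisson$(2^K\lambda_k)$ variable, by splitting it at random and adding independent counts with known means. The expected number of unobserved people in the row is
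\[
\theta_{\{K\}}(k)\,(a+2\lambda_k)=2(\lambda_k+a)+\frac{a\lambda_k}{\lambda_k+a}.
\]
So the row contributes to $N$ an affine function of $\lambda_k$ plus $a\lambda_k/(\lambda_k+a)$.

Let $\psi(\lambda)=a/(\lambda+a)$, and suppose a polynomial $p$ of degree at most $L$ is within $\delta$ of $\psi$ on $[a,\Lambda]$. Markov's inequality for polynomials gives $|p'|\leq2L^2(1/2+\delta)/(\Lambda-a)$ on that interval. Hence
\[
1/4-2\delta\leq p(a)-p(3a)\leq(1/2+\delta)/8,
\]
which forces $\delta\geq3/34$. By the Hahn--Banach and Riesz theorems, there is a signed measure on $[a,\Lambda]$ of total variation $1$ that annihilates these polynomials and gives $\psi$ an integral of at least $3/34$. Twice its positive and negative parts are probability measures with the same first $L$ moments, whose integrals of $\psi$ differ by at least $1/6$. Multiply each by $a/\lambda$ and place the remaining mass at $0$. The resulting laws $\Pi_0,\Pi_1$ have the same first $L$ moments, mean $a$, and second moment at most $a\Lambda\leq C$. Their integrals of $a\lambda/(\lambda+a)$ differ by at least $a/6$.

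Draw $\lambda_1,\dots,\lambda_d$ independently, all from $\Pi_0$ or all from $\Pi_1$. Expanding the Poisson probabilities in powers of $\lambda$ bounds the total variation distance between the two data distributions by
\[
d\sum_{j>L}\frac{(2^{K+1}\Lambda)^j}{j!}\leq d\sum_{j>L}(2e)^{-j}\leq\frac{d}{n^3}=o(1).
\]
The two prior means of $N$ are at most $Cn$ and differ by at least $da/6$. The prior variances are at most $Cd$, which is $o(d^2a^2)$ because $d\geq\sqrt n-1$. Under either prior, $N$ is therefore within $da/24$ of its mean with probability $1-o(1)$.

On that event, an estimate with $|\tilde N-N|<da/24$ identifies the prior, by choosing the nearer mean. The two error probabilities of any test add up to $1-o(1)$. So under one of the priors, with probability at least $1/3$, both $|\tilde N-N|\geq da/24$ and $N\leq Cn$. The risk is at least
\[
c\left(\frac{da}{n}\right)^2\geq c'\min\left\{1,\frac{D^2}{(n\log n)^2}\right\}
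\]
for a constant $c'>0$. Together with the bound $c/n$, this proves (iii).
\end{proof}

\section{Supporting Results}

The first three lemmas concern expandable functions. Building a class of exactly representable quantities through closure rules follows the example of Nacu and Peres \cite{np} for simulating coins, and the treatment of reciprocals is modelled on Wiener's lemma. The last two lemmas concern estimation. Chebyshev weights for small counts were used in \cite{wy19}, and multilinear sample averages were used for bias correction in \cite{robins}.

\begin{lemma}\label{lem:norm}
For all series $H$ and $H'$,
\[
\|H+H'\|_\eta\leq\|H\|_\eta+\|H'\|_\eta,\qquad \|HH'\|_\eta\leq\|H\|_\eta\|H'\|_\eta,\qquad \|E_SH\|_\eta\leq e^\eta\|H\|_\eta .
\]
On series of finite norm, $\val$ commutes with these three operations.
\end{lemma}
\begin{proof}
The first inequality is immediate. For a product of two kernels, first fill in a factor containing the starting vertex. This determines the common root, from which the other factor is filled in independently. Each pin is used in only one of the two stages, so $a_\eta(UU')\leq a_\eta(U)a_\eta(U')$.

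For $E_SU$, the factor on the new edge has mean $1$. If the start is in the old tree, that edge is generated last and can be integrated out. If the start is the new root, condition on the new edge and on the record at the old root, and start again from there. In both cases $a_\eta(E_SU)\leq a_\eta(U)$. Summing over trees gives the inequalities. The statement about values follows from the same conditioning, starting at the root with no pins.
\end{proof}

For a function $v$, write $v\one_t$ for the kernel $v(z_0)$ on the tree $t$. It generally depends on the model.

\begin{lemma}\label{lem:flat}
Let $v_1,\dots,v_p$ be expandable and $\delta>0$. There are a tree $t$ and finitely generated series $H_i$, with value $v_i$ and no one-vertex term, such that for all sufficiently small $\eta$,
\[
\|H_i-v_i\one_t\|_\eta\leq\delta,\qquad \|H_i\|_\eta\leq\sup|v_i|+2\delta .
\]
Moreover, if $v$ is expandable and bounded below by a positive constant, then $1/v$ is expandable.
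\end{lemma}
\begin{proof}
Split a series for $v_i$ as $G_i+R_i$, where $G_i$ contains the trees with at most $r_0$ edges. Take $r_0\geq1$ so large that $\|R_i\|_\eta\leq\delta/4$ for every $i$ and all small $\eta$. Join all trees with at most $r_0$ edges at their roots. The sum of the kernels of $G_i$, each read on its own part, is a single kernel on the joined tree with value $\val(G_i)$. It depends on finitely many types and labels, so it is bounded by some number $C'$.

Let $t$ consist of $r$ copies of the joined tree with a common root, let $U_i$ be the average of the $r$ copies of this kernel, and put $H_i=U_i+R_i$. This series has value $v_i$. It is finitely generated, because a function of the types and labels on a fixed tree is a finite linear combination of products of indicators.

Suppose there are no pins. Given $z_0$, the copies not containing the starting vertex are independent with mean $\val(G_i)(z_0)$. The same is true of all the copies if the start is the root. Hence
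\[
\E_{j,\emptyset}|U_i-v_i(z_0)|\leq\frac{2C'}{r}+\frac{C'}{\sqrt r}+\frac\delta4\leq\frac\delta2
\]
for every starting vertex $j$, once $r$ is large. With at least one pin, the corresponding quantity in (\ref{eq:norm}) is at most $\eta(C'+\sup|v_i|)$, which is at most $\delta/2$ for small $\eta$. This proves the first bound. The second follows from $\|v_i\one_t\|_\eta\leq e^{\eta|t|}\sup|v_i|$.

For the last statement, put $s=\sup v$. Then $\sup|1-v/s|<1$, so $1-v/s$ has a series $G$ with no one-vertex term and $\|G\|_\eta<1$. The recursive definition $H=G+GH$ gives $H=\sum_{j\geq1}G^j$, which has finite norm. The series $(1+H)/s$ has value $1/v$.
\end{proof}

\begin{lemma}\label{lem:response}
For every $M\neq[K]$, the function $I_M/\rho_M$ is expandable.
\end{lemma}
\begin{proof}
Write $I=I_M$ and $\rho=\rho_M$, and let sums over $S$ run over $S\subsetneq M^c$. Assumption \ref{a:response} gives $1-\rho\leq\kappa\rho$, where $\kappa=(1-2\varepsilon)/(1+2\varepsilon)<1$. Where $I=1$, missingness at random gives $\pi_{M,S}=E_SI_{M,S}/E_S(I/\rho)$. Thus $\rho$ is a fixed point of
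\[
\Phi(v)=1-I\sum_S\frac{E_SI_{M,S}}{E_S(I/v)} .
\]
This is the fixed point equation for the map $DIST$ of \cite{lu}, applied to expected counts and rewritten in terms of $\rho$.

If $|v/\rho-1|\leq\delta<1$, the term of $\Phi(v)$ indexed by $S$ lies between $(1-\delta)\pi_{M,S}$ and $(1+\delta)\pi_{M,S}$. Consequently
\begin{equation}\label{eq:contract}
|\Phi(v)-\rho|\leq\delta(1-\rho)\leq\kappa\delta\rho .
\end{equation}
The constant $1$ has relative error at most $\kappa$, so its iterates under $\Phi$ converge uniformly to $\rho$. Each iterate is expandable, by (\ref{eq:overlap}) and Lemma \ref{lem:flat}. For any $\delta\in(0,1/2]$ there is thus an expandable $\tilde\rho$, equal to $1$ where $I=0$, such that $h:=\tilde\rho/\rho-1$ satisfies $|h|\leq\delta$. Since $I/\rho=I(1+h)/\tilde\rho$, it remains to show that $h$ is expandable for a suitable $\delta$.

\noindent\emph{An equation for $h$.} Define the expandable functions
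\[
\omega=\frac I{\tilde\rho},\qquad e_S=\frac{I}{E_S\omega},\qquad \tilde\pi_S=e_S\,E_SI_{M,S},\qquad \alpha_S=\omega\tilde\pi_Se_S,\qquad h_0=1-\frac{\Phi(\tilde\rho)}{\tilde\rho}.
\]
They are bounded by a constant $C$ that does not depend on $\delta$, and $|h_0|\leq4\delta$ by (\ref{eq:contract}). Put $F_Sh=e_SE_S(\omega h)$ and $Ah=\sum_S\alpha_SE_S(\omega h)$. Where $I=1$, the equation $\rho=\Phi(\rho)$ reads
\[
\frac{\tilde\rho}{1+h}=1-\sum_S\frac{\tilde\pi_S}{1+F_Sh}.
\]
Substituting $1/(1+x)=1-x+q(x)$, with $q(x)=x^2/(1+x)$, turns this into
\begin{equation}\label{eq:h}
h=h_0-Ah+q(h)+\sum_S\omega\tilde\pi_S\,q(F_Sh).
\end{equation}
Both sides vanish where $I=0$.

\noindent\emph{The linear term.} Fix $\kappa<\kappa_1<\kappa_2<1$. For $z,z'$ in one block of the partition $S$, the product $\alpha_S(z)\omega(z')$ is symmetric in $z$ and $z'$, being $\omega(z)\omega(z')$ times a constant of the block. It is nonnegative, and for small $\delta$,
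\begin{equation}\label{eq:rows}
\sum_S\alpha_SE_S\omega=\omega\sum_S\tilde\pi_S\leq\kappa\,\frac{1+\delta}{1-\delta}\leq\kappa_1 .
\end{equation}
Apply Lemma \ref{lem:flat} to $\omega$ and the $\alpha_S$, with tolerance $\delta'\leq1$ and a common tree $t$. Using the resulting series as coefficients makes $A$ an operator on series. Let $A^*$ be the operator that uses $\omega\one_t$ and $\alpha_S\one_t$ instead. By Lemma \ref{lem:norm}, $\|AH-A^*H\|_\eta\leq C\delta'\|H\|_\eta$.

The operator $A^*$ sends a kernel $U$ with root record $z'$ to the single kernel $\Delta\alpha_S(z)\omega(z')U$, on a tree with $2|t|+1$ more edges. Here $z$ is the record at the new root, $S$ is the label of the edge joining the two roots, and $\alpha_S=0$ unless $S\subsetneq M^c$. The two attached copies of $t$ carry the factor $1$.

When this tree is filled in, the joining edge is crossed in one of two directions. If its far end is not pinned, the conditional mean of $\Delta\alpha_S(z)\omega(z')$ given its near end is at most $\kappa_1$. This holds in either direction, by (\ref{eq:rows}) and symmetry. If the far end is pinned, the factor is at most $C$, which is at most $\kappa_1/\eta$ for small $\eta$. Conditioning as in Lemma \ref{lem:norm} gives $a_\eta(A^*U)\leq\kappa_1a_\eta(U)$. Taking first $\delta'$ and then $\eta$ small yields
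\begin{equation}\label{eq:A}
\|AH\|_\eta\leq\big(\kappa_1e^{\eta(2|t|+1)}+C\delta'\big)\|H\|_\eta\leq\kappa_2\|H\|_\eta .
\end{equation}

\noindent\emph{Solving the equation.} For a series $G$ with no one-vertex term, define $q(G)$ recursively by $q(G)=G^2-G\,q(G)$. If $\|G\|_\eta\leq1/2$, it has norm at most $2\|G\|_\eta^2$ and value $q(\val G)$. By Lemma \ref{lem:flat}, $h_0$ has a series of norm at most $5\delta$ with no one-vertex term, and the coefficients of the nonlinear terms of (\ref{eq:h}) have series of norm at most $C$.

There is therefore a constant $C_1$, independent of $\delta$, with two properties for $s\leq1/C_1$. On series of norm at most $s$ with no one-vertex term, the nonlinear part of (\ref{eq:h}) has norm at most $C_1s^2$. On functions bounded by $s$, it has Lipschitz constant at most $C_1s$ in the supremum norm.

Choose $s>0$ with $\kappa_2+2C_1s<1$. Then choose $\delta\leq s$ so small that (\ref{eq:rows}) holds and $5\delta\leq C_1s^2$. Choose the series for the coefficients next, and $\eta$ last. The right side of (\ref{eq:h}) now maps the series of norm at most $s$ with no one-vertex term into themselves, since $5\delta+\kappa_2s+C_1s^2\leq s$.

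Its terms with $r$ edges involve only terms of the argument with fewer edges. Hence (\ref{eq:h}), together with the equations for $q$, is a recursive definition of a series $H$. The iterates started from $0$ agree with $H$ on trees of larger and larger size, so $\|H\|_\eta\leq s$. Finally, $\val(H)$ and $h$ are both solutions of (\ref{eq:h}) bounded by $s$. On such functions the right side is a contraction, with constant $\kappa_1+C_1s<1$. Therefore $\val(H)=h$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $L$ be odd. Then $g_L(0)=0$, $g_L(x)=1$ for $x\geq L$, and $|g_L|\leq5^L$. If $Z$ is Poisson with mean $\lambda>0$, then $\bar g_L(\lambda):=\E g_L(Z)$ satisfies
\[
0\leq1-\bar g_L(\lambda)\leq\min\left\{1,\frac4{L\lambda}\right\}.
\]
\end{lemma}
\begin{proof}
The first two claims follow directly from (\ref{eq:weights}). For $x<L$, the binomial coefficient there is at most $4^L$ and the fraction is at most $1$, which gives the third. The Chebyshev polynomial has the expansion $T_L(1-y)=\sum_{j=0}^L(-1)^j\frac{L}{L+j}\binom{L+j}{2j}(2y)^j$. Comparing coefficients gives
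\[
1-\bar g_L(\lambda)=\frac{2e^{-\lambda}}{L\lambda}\left[1-T_L\left(1-\frac{\lambda}{2L}\right)\right].
\]
For $\lambda\leq4L$ the bracket lies between $0$ and $\min\{2,L\lambda/2\}$, because $|T_L|\leq1$ and $|T_L'|\leq L^2$ on $[-1,1]$. For $\lambda>4L$, since $L$ is odd, it lies between $2$ and $1+(\lambda/L)^L\leq2e^\lambda$, and $4/(L\lambda)\leq1$.
\end{proof}

\begin{lemma}\label{lem:tree}
Condition on $X_0$. Let $U$ be a kernel on a tree with $r$ edges, where $1\leq r\leq J$, and put $a=a_\eta(U)$. Let
\[
\hat U=\sum_{z_0,\,(S_j,z_j)_{j\geq1}}Q(z_0)\,U\prod_{j=1}^r\hat\Gamma_j(z_{j^-};S_j,z_j),
\]
and let $\E_Q$ denote expectation over the stationary tree. Then
\[
|\E\hat U-\E_QU|\leq Car^5\frac{D}{\nu\gamma},\qquad
\Var\hat U\leq\frac{Ca^2r^6e^{\eta r}}{\nu}\left[1+\gamma e^{\gamma/8}\min\left\{1,\frac{\gamma D}{\nu}\right\}\right].
\]
\end{lemma}
\begin{proof}
Write $g_j=g_{L_j}$. Let $\lambda_j=\nu w_jQ([z_j]_{S_j})/(\Delta B)$, the expected count in one batch of the block used by edge $j$. Bound $1/Q([z_j]_{S_j})$ by $\sum_S1/Q([z_j]_S)$, which depends only on $z_j$ and has mean at most $\Delta(D+1)$. Since $\E_Q(|U|\mid z_j)\leq a$,
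\begin{equation}\label{eq:load}
\E_Q\big[|U|/\lambda_j\big]\leq Caj^2D/\nu .
\end{equation}

\noindent\emph{Bias.} The $\hat\Gamma_j$ are independent, with means $\bar g_{L_j}(\lambda_j)\Gamma$. Thus $\E\hat U=\E_Q[U\prod_j\bar g_{L_j}(\lambda_j)]$. By Lemma \ref{lem:weights} the product differs from $1$ by at most $\sum_j4/(L_j\lambda_j)$. Now use (\ref{eq:load}) and $L_j\geq c\gamma/j^2$.

\noindent\emph{Variance.} With $Z_j$ Poisson of mean $\lambda_j$, and $0/0=0$, define
\[
\sigma_j=\max\{1,\E g_j(Z_j)^2\},\qquad \tau_j=\lambda_j\,\E\left[\frac{g_j(Z_j)^2}{Z_j}+(g_j(Z_j)-1)^2\right].
\]
Both are functions of $(S_j,z_j)$. Let $V_i$ be the conditional expectation of $\hat U$ given the batches with first index at least $i$. Then $\Var\hat U=\sum_{i=1}^r\E(V_i-V_{i+1})^2$.

Fix $i$, and define $G(S,z)$ as follows. Set $(S_i,z_i)=(S,z)$. Sum $U\prod_{j>i}\hat\Gamma_j$ over the labels and records numbered above $i$, and multiply by $\prod_{j<i}\bar g_{L_j}(\lambda_j)$. Then average over the labels and records numbered below $i$, using their stationary law given $(S_i,z_i)=(S,z)$. The function $G$ depends only on batches with first index above $i$, and
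\[
V_i=\sum_{S,\beta,b}\frac{Q(\beta)}{\Delta B}\;g_i\big(X_{i,S,b}(\beta)\big)\sum_{z\in\beta}\frac{X_{i,S,b}(z)}{X_{i,S,b}(\beta)}\,G(S,z),
\]
where $\beta$ runs over the blocks of the partition $S$. Given $G$, the summands are independent. Conditioning on the count of $\beta$ shows that a summand has variance at most $(Q(\beta)/(\Delta B))^2\,\tau_i/\lambda_i$ times the $Q$-average of $G(S,\cdot)^2$ over $\beta$. Adding these gives
\begin{equation}\label{eq:increment}
\E(V_i-V_{i+1})^2\leq\frac1{\nu w_i}\sum_{S,z}\frac{Q(z)}{\Delta}\,\tau_i(S,z)\,\E G(S,z)^2 .
\end{equation}

Write $G^2$ as a sum over two copies of the tree, with primes marking the second. For $j>i$,
\begin{equation}\label{eq:pair}
0\leq\E\big[\hat\Gamma_j(z_{j^-};S_j,z_j)\,\hat\Gamma_j(z'_{j^-};S'_j,z'_j)\big]\leq\sigma_j\,\Gamma(z_{j^-};S_j,z_j)\left[\Gamma(z'_{j^-};S'_j,z'_j)+\frac{\one\{z'_j=z_j\}}{\Delta B}\right].
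\end{equation}
To see this, expand both sums over $b$. Terms using different batches or different blocks are independent, and their weights have means in $[0,1]$. A term using the same batch and the same block $\beta$ has mean
\[
\E\big[g_j(Z_j)^2(1-1/Z_j)\big]\,Q(z_j\mid\beta)\,Q(z'_j\mid\beta)+\E\big[g_j(Z_j)^2/Z_j\big]\,Q(z_j\mid\beta)\,\one\{z_j'=z_j\},
\]
where $Z_j=0$ contributes nothing. At most $B$ of the $B^2$ terms are of this kind.

Multiply (\ref{eq:pair}) over $j>i$ and expand the brackets. Each resulting term corresponds to a set $P\subseteq\{i+1,\dots,r\}$ and carries the factor $B^{-|P|}$. In it, the first copy is a stationary tree given $(S_i,z_i)=(S,z)$. The second copy is filled in outward from vertex $i$, with the vertices of $P$ pinned to their records in the first copy. This description is valid because no vertex numbered above $i$ is an ancestor of $i$.

The label $S_i'=S$ is fixed rather than uniform, which costs at most a factor $\Delta$. By (\ref{eq:norm}), the mean of $|U|$ over the second copy is thus at most $\Delta a\eta^{-|P|}$, whatever the first copy is. Since $B\geq\eta^{-2}$, we have $\sum_P(B\eta)^{-|P|}\leq(1+\eta)^r\leq e^{\eta r}$. Substituting into (\ref{eq:increment}),
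\begin{equation}\label{eq:increment2}
\E(V_i-V_{i+1})^2\leq\frac{\Delta ae^{\eta r}}{\nu w_i}\;\E_Q\Big[|U|\,\tau_i\prod_{j>i}\sigma_j\Big].
\end{equation}

It remains to bound the weights. If $L_j=1$, then $\max|g_j|=1$. If $L_j\geq3$, then $L_j\leq3(L_j-2)\leq3w_j\gamma/40$. In both cases $L_j\leq\gamma$, and Lemma \ref{lem:weights} gives
\[
\prod_j\max g_j^2\leq5^{3\gamma/40}\leq e^{\gamma/8}.
\]
Also $\E[1/Z_j;Z_j\geq1]\leq2/\lambda_j$ and $\lambda_j\Pr(Z_j<L_j)\leq L_j\Pr(Z_j\leq L_j)$. As $g_j(x)=1$ for $x\geq L_j$, it follows that
\[
\tau_j\leq2+5L_j\,(\max g_j^2)\Pr(Z_j\leq L_j),\qquad \sigma_j\leq\min\big\{\max g_j^2,\ 1+(\max g_j^2)\Pr(Z_j\leq L_j)\big\}.
\]
Hence $\tau_i\prod_{j>i}\sigma_j\leq7\gamma e^{\gamma/8}$ always.

If $\lambda_j\geq5\gamma$, then $\Pr(Z_j\leq\gamma)\leq e^{\gamma}\,\E e^{-Z_j}\leq e^{-2\gamma}$. When this holds for every $j$, we get $\tau_i\prod_{j>i}\sigma_j\leq C(1+e^{-\gamma})^J\leq C$. For the remaining event, (\ref{eq:load}) gives
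\[
\E_Q\big[|U|;\ \lambda_j<5\gamma\text{ for some }j\big]\leq a\min\{1,\,Cr^3\gamma D/\nu\}.
\]
Insert these bounds into (\ref{eq:increment2}) and sum over $i$, using $\sum_{i\leq r}1/w_i\leq Cr^3$.
\end{proof}

\end{document}
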